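# Sharp complexity of a universal proximal bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a proximal bundle method for hybrid composite optimization that is told neither the constants of the problem nor the target accuracy. The nonsmooth term of its oracle complexity is within a factor arbitrarily close to one of a lower bound, which we prove for deterministic methods that know every constant. The smooth term has the accelerated order.

## 1. Introduction

Universal first-order methods are known to be as fast as tuned methods up to constant factors. This paper shows that, for the nonsmooth part of the complexity, the factor can be brought arbitrarily close to one. This holds even when the strong convexity modulus, the distance to the solution and the accuracy are all unknown.

We work in $\mathbb R^n$ with the Euclidean norm. A function $\phi$ is $\mu$-convex if $\phi-\frac\mu2\|\cdot\|^2$ is convex. The letter $C$ denotes absolute constants. The hybrid composite optimization (HCO) problem is
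$$\phi_*:=\min\{\phi(x):=f(x)+h(x):x\in\mathbb R^n\},\tag{1}$$
where, for some $M,L,\mu\ge0$:

- **(A1)** $f$ and $h$ are proper, lower semicontinuous and convex, $\operatorname{dom}h\subset\operatorname{dom}f$, and $\phi$ is $\mu$-convex. At $x\in\operatorname{dom}h$, an oracle returns $f(x)$ and $f'(x)\in\partial f(x)$.
- **(A2)** Problem (1) has a solution $x_*$.
- **(A3)** $\|f'(u)-f'(u')\|\le2M+L\|u-u'\|$ for all $u,u'\in\operatorname{dom}h$.

Let $x_0\in\operatorname{dom}h$ be the initial point, and let $d_0>0$ satisfy $\|x_0-x_*\|\le d_0$. Write $\ell_f(\cdot;x)=f(x)+\langle f'(x),\cdot-x\rangle$. An $\bar\varepsilon$-solution is a point $y$ with $\phi(y)-\phi_*\le\bar\varepsilon$. The function $h$ is known, and complexity means the number of oracle calls.

Universal methods go back to Nesterov [2] and Lan [3]. Our starting point is the Adaptive GPB method of Guigues, Monteiro, Tran and Henarejos [1], which builds on the generic proximal bundle (GPB) method of [4]. For $\mu$-convex $h$, the main theorem of [1] bounds its complexity by two logarithmic factors times a quantity of order
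$$\min\Big\{\Big(1+\frac{M^2+\bar\varepsilon L}{\mu\bar\varepsilon}\Big)\log\Big(1+\frac{\mu d_0^2}{\bar\varepsilon}\Big),\ \frac{(M^2+\bar\varepsilon L)d_0^2}{\bar\varepsilon^2}\Big\}.$$
Related bounds appear in [5, 6]. The strongest universal results we know are those of Jiang, Tang and Zhang [7], Lin and Zhang [8], and Kuruzov, Vyguzov, Dorofeev and Gasnikov [9]. Their methods are accelerated, need no target accuracy, and adapt to unknown growth. They are optimal up to constant factors.

Exact constants have been studied for tuned methods. When $\mu=0$ and $h=0$, Drori and Teboulle [10] settled the Lipschitz case, and Zoll and Grimmer [11] settled (A3) with $L=0$. For $\mu>0$, Zhu, Zhang and Xia [12] obtained sharp limits of trigonometric type for the projected subgradient method. We claim no priority for the appearance of $\pi$ in this setting.

To state our contribution, define for $\nu>0$
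$$I(\mu,\nu)=\int_{\sqrt\nu}^\infty\frac{dr}{r^2+\mu},\qquad N_*=\inf_{0<s\le1}\frac{M^2\,I(\mu,s\bar\varepsilon/d_0^2)^2}{(1-s/2)\,\bar\varepsilon}.\tag{2}$$
Thus $I(0,\nu)=\nu^{-1/2}$, and $I(\mu,\nu)=\mu^{-1/2}\arctan\sqrt{\mu/\nu}$ for $\mu>0$. Taking $s=1$ and $s\downarrow0$ gives
$$N_*\le\min\Big\{\frac{2M^2d_0^2}{\bar\varepsilon^2},\ \frac{\pi^2M^2}{4\mu\bar\varepsilon}\Big\}.\tag{3}$$
The first term equals $N_*$ when $\mu=0$. The second is asymptotic to $N_*$ as $\mu d_0^2/\bar\varepsilon\to\infty$.

We introduce Pooled GPB. Its inputs are $x_0$, two arbitrary units $\lambda_0,\varepsilon_0>0$, and $\eta\in(0,1/100]$. Put
$$\bar\rho=\mu+\frac{\bar\varepsilon}{d_0^2},\qquad\Xi=\log\Big(2+\frac{\mu d_0^2}{\bar\varepsilon}\Big),\qquad\Delta=\big(1+|\log(\lambda_0\bar\rho)|\big)\big(1+|\log(\bar\varepsilon/\varepsilon_0)|\big).$$
Theorem 3.6 shows that a single run finds, for every $\bar\varepsilon>0$, an $\bar\varepsilon$-solution within
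$$(1+100\eta)\,N_*+C\eta^{-5}\,\Xi\sqrt{L/\bar\rho}+C\eta^{-22}(\Xi+\Delta^2)\tag{4}$$
oracle calls. Theorem 4.1 shows that every deterministic method needs $(1-o(1))N_*$ calls, even if it knows all the constants.

Several ingredients are borrowed. The subroutine uses the one-cut model of [4] and is analyzed as in optimistic online learning [13]. The outer steps extend accelerated proximal point methods [14, 15], with a moving comparison point as in Zamani and Glineur [16]. Running many tuned copies is an idea used in [17], and sharing one query through tilted exponential weights comes from MetaGrad [18]. The main new ingredient is an outer scheme that attains the sharp constant while using only an inequality that is affine in the prox-center and the stepsize. This lets all copies share their oracle calls.

Section 2 describes the method and Section 3 analyzes it. Section 4 proves the lower bound, and Section 5 concludes.

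## 2. Pooled GPB

The method has three parts:

- a subroutine, which performs an inexact proximal step with a fixed number of oracle calls;
- threads, which are outer schemes tuned to different guesses of the constants and which never call the oracle;
- a main loop, which averages the requests of the threads and answers them all with one call to the subroutine.

Throughout, $W=\lceil\eta^{-2}\rceil$.

### 2.1 One-cut subroutine

---
**Subroutine.** Inputs: $x\in\mathbb R^n$ and $\lambda,\zeta>0$.

0. Choose $u_0\in\operatorname{dom}h$ with $\|u_0-x\|\le\operatorname{dist}(x,\operatorname{dom}h)+\lambda\zeta$. Set $A_0=\ell_f(\cdot;u_0)$.
1. For $j=1,\dots,W$, compute
$$u_j=\operatorname*{argmin}_u\Big\{A_{j-1}(u)+h(u)+\frac{W}{2j\lambda}\|u-x\|^2\Big\},\qquad A_j=\frac{j-1}jA_{j-1}+\frac1j\ell_f(\cdot;u_j).$$
2. Let $x^+$ and $m$ be the minimizer and the minimum of $A_W+h+\frac1{2\lambda}\|\cdot-x\|^2$. Let $y$ minimize $\phi$ over $\{u_1,\dots,u_W\}$.

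Outputs: $y$, $v=(x-x^+)/\lambda$ and $\delta=\max\{\phi(y)-m,0\}$.

---

One execution costs $W+1$ oracle calls and $W+1$ proximal maps of $h$. Step 0 is an approximate projection, an operation on $h$ alone that [1] does not use. If $x\in\operatorname{dom}h$, take $u_0=x$. In general, $\operatorname{prox}_{th}(x)$ qualifies for small $t>0$.

### 2.2 Threads

A label is a tuple $(K,\rho,\xi,\varepsilon)$ with $\rho,\varepsilon>0$, $\xi\ge0$ and $K\ge(1+\xi)\eta^{-4}$. It determines
$$\hat\mu=\rho\tanh^2\xi,\qquad\hat\nu=\frac{\rho}{\cosh^2\xi},\qquad\omega=\frac1{K\sqrt\rho},\qquad\Lambda=\frac{(1+\xi)^2\omega^2}{\eta^2}.$$
Note that $\hat\mu+\hat\nu=\rho$. The entry $\varepsilon$ is used only by the main loop.

---
**Thread.** The state $(p,w,b,S)$ is initially $(x_0,x_0,0,\hat\nu)$. One step is as follows.

1. Choose $(a,\tau)$:
   - *First step* ($b=0$): $a=\Lambda\hat\nu$ and $\tau=0$.
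   - *Warm-up* ($0<b<\eta^2$): $a=\min\{\omega\sqrt S,\sqrt{\Lambda Sb},\eta^2-b\}$ and $\tau=0$.
   - *Steady step* ($b=\eta^2$, $\omega\sqrt S<1$): $a=\tau=\omega\sqrt S$.
   - *Last step* ($b=\eta^2$, $\omega\sqrt S\ge1$): $a=1$ and $\tau=0$. After this step the thread is finished.
2. Issue the request
$$\beta=a+b,\qquad x=\frac{bp+aw}\beta,\qquad\lambda=\frac{a^2}{\beta S}.$$
3. On receiving an answer $(y,v)$, set
$$S_1=\frac{\hat\mu ab}\beta,\qquad S_2=\hat\mu\tau(1-\tau),\qquad\bar w=\frac{Sw-av+S_1p+S_2y}{S+S_1+S_2},$$
$$(p,w,b,S)\leftarrow\Big(y,\ (1-\tau)\bar w+\tau y,\ \beta-\tau,\ \frac{S+S_1+S_2}{(1-\tau)^2}\Big).$$

---

The scalars $a,\tau,b,S$ do not depend on the answers. Hence the number $B$ of steps depends only on the label and $\eta$.

### 2.3 Main loop of Pooled GPB

For $T\ge1$, let $\mathcal L_T$ be the set of labels with
$$K\in\{(1+\eta)^l:l\ge0\},\quad\xi\in\{0\}\cup\{\eta(1+\eta)^l:l\ge0\},\quad\rho=\frac{(1+\eta)^j}{\lambda_0},\quad\varepsilon=2^k\varepsilon_0,\tag{5}$$
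where $l,j,k$ are integers, $K\le T^2$ and $(1+|j|)(1+|k|)\le\sqrt T$. There are $O(\eta^{-1}\log2T)$ choices for each of $K$ and $\xi$, and $O(\sqrt T\log2T)$ pairs $(j,k)$. Therefore
$$|\mathcal L_T|\le C\eta^{-2}\sqrt T\log^3(2T).\tag{6}$$

---
**Main loop.** For $T=1,2,4,\dots$, perform the following *stage*.

1. Launch a thread for each label of $\mathcal L_T$ not used before. Give every unfinished thread $i$ the credit $c_i=0$.
2. Perform $T$ *rounds*. A thread is *active* if it is unfinished and $c_i<T$. A round without active threads does nothing. Otherwise, let $(\beta_i,x_i,\lambda_i)$ be the pending requests of the active threads and proceed as follows.

   (a) Set $q_i=\exp(-c_iT^{-3/4})$, $\sigma_i=\eta K_i\beta_i/\varepsilon_i$ and $\theta_i=q_i\sigma_i/\sum_{i'}q_{i'}\sigma_{i'}$.

   (b) Obtain $(y,v,\delta)$ from the subroutine with $x=\sum\theta_ix_i$, $\lambda=\sum\theta_i\lambda_i$ and $\zeta=\min_i\sqrt{\varepsilon_i\rho_i}$.

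   (c) Set $\delta_i=\lambda_i\delta/((1-\eta)\lambda)$ if $\lambda_i\ge\eta\lambda$, and $\delta_i=0$ otherwise. Compute
$$r_i=\langle v,x-x_i\rangle-\frac{\lambda-\lambda_i}2\|v\|^2+\delta-\delta_i,\qquad\gamma_i=\max\{1-\sigma_ir_i,0\}.\tag{7}$$

   (d) Add $\gamma_i$ to $c_i$. If $\gamma_i>0$, send the answer $(y,v)$ to thread $i$. Otherwise its request stays pending.

---

At any time, the output is the best point at which the oracle has been called.

*Remark on the credits.* The number $r_i$ is the extra error that thread $i$ suffers because the subroutine did not use its own request. A thread that is served badly earns little credit, so its weight grows relative to the others.

## 3. Complexity analysis

The proof of Theorem 3.6 has four steps:

(i) bound the error of the subroutine, with the sharp constant;

(ii) show how errors accumulate within a thread;

(iii) count the steps of a thread;

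(iv) show that every thread earns almost one unit of credit per round.

**Lemma 3.1.** *The outputs of the subroutine satisfy*
$$\phi(y)\le\phi(u)+\langle v,x-u\rangle-\frac\lambda2\|v\|^2+\delta\qquad\forall u\in\mathbb R^n.\tag{8}$$
*If $\lambda L\le\eta$, then $\delta\le(1+5\eta)\lambda\max\{M,\zeta\}^2/W$.*

*Proof.* We have $A_W+h\le\phi$ and $v\in\partial(A_W+h)(x^+)$. Hence
$$\phi(u)\ge m-\tfrac\lambda2\|v\|^2+\langle v,u-x^+\rangle=m+\tfrac\lambda2\|v\|^2+\langle v,u-x\rangle,$$
which gives (8).

Let $\alpha=\lambda/W$, $\Psi_0=\|\cdot-x\|^2/(2\alpha)$ and $\Psi_j=j(A_j+h)+\Psi_0$. Denote by $\hat u_j$ and $\psi_j$ the minimizer and the minimum of $\Psi_j$. Then $\hat u_0=x$, $\psi_0=0$ and $\psi_W=Wm$.

Put $g_j=f'(u_j)$ and $e_j=g_j-\nabla A_{j-1}$. Since $u_j$ minimizes $j(A_{j-1}+h)+\Psi_0$, we have $e_j\in\partial\Psi_j(u_j)$. Each $\Psi_j$ is $(1/\alpha)$-convex. Therefore $\|\hat u_j-u_j\|\le\alpha\|e_j\|$ and
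$$\psi_j+\frac\alpha2\|e_j\|^2\ge\Psi_j(u_j)=\Psi_{j-1}(u_j)+\phi(u_j)\ge\psi_{j-1}+\frac{\|u_j-\hat u_{j-1}\|^2}{2\alpha}+\phi(y).$$
Let $Q=\sum_{j=1}^W\|u_j-\hat u_{j-1}\|$. Summing and applying Cauchy–Schwarz gives
$$W(\phi(y)-m)\le\frac\lambda{2W}\sum_{j=1}^W\|e_j\|^2-\frac{Q^2}{2\lambda}.\tag{9}$$

Let $D$ be the diameter of $\{g_0,\dots,g_W\}$, so that $\|e_j\|\le D$. Since $\nabla A_j$ is the mean of $g_1,\dots,g_j$, the updating formula for the sample variance gives
$$\sum_{j=1}^W\frac{j-1}j\|e_j\|^2=\sum_{j=1}^W\|g_j-\nabla A_W\|^2=\frac1W\sum_{1\le i<j\le W}\|g_i-g_j\|^2\le\frac{W-1}2D^2.$$
Using $1+2\log W\le\sqrt W\le\eta W$, we obtain
$$\sum_{j=1}^W\|e_j\|^2\le\frac{D^2}2(W+1+2\log W)\le\frac{(1+\eta)WD^2}2.\tag{10}$$

It remains to bound $D$. We have $\|u_0-x\|\le\|u_1-x\|+\lambda\zeta\le Q+\lambda\zeta$. So the polygonal path $u_0,x,u_1,\hat u_1,u_2,\dots,u_W$ has length at most $2Q+\lambda\zeta+\lambda D$. With $\bar M=\max\{M,\zeta\}$, assumption (A3) and $\lambda L\le\eta$ yield
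$$(1-\eta)D\le(2+\eta)\bar M+2\eta Q/\lambda.$$
By Cauchy–Schwarz,
$$\frac{(1+\eta)D^2}4\le\frac{(1+\eta)[(2+\eta)^2+16\eta^2]}{4(1-\eta)^2}\Big(\bar M^2+\frac{Q^2}{4\lambda^2}\Big)\le(1+5\eta)\Big(\bar M^2+\frac{Q^2}{4\lambda^2}\Big).$$
Insert this and (10) into (9). The total coefficient of $Q^2$ is negative, and the bound on $\delta$ follows. ∎

Write $E=\phi-\phi_*$. For the analysis only, attach to a thread a point $z$, which starts at $x_*$ and is replaced by $(1-\tau)z+\tau y$ at each step. Define
$$\Phi=bE(p)+(1+\eta^2-b)E(z)+\frac S2\|z-w\|^2\ \ge0.$$
Initially $\Phi\le\hat\nu d_0^2/2$. After the last step $b=1+\eta^2$, so $E(p)\le\Phi$.

**Lemma 3.2.** *Let $\hat\mu\le\mu$. Suppose that the answer $(y,v)$ to a request $(\beta,x,\lambda)$ satisfies (8) for some $\delta\in\mathbb R$. Then the new potential satisfies $\Phi^+\le\Phi+\beta\delta$.*

*Proof.* Apply (8) at $u=(bp+az)/\beta$, multiply by $\beta$, and use the $\hat\mu$-convexity of $\phi$:
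$$\beta E(y)\le bE(p)+aE(z)-\frac{S_1}2\|z-p\|^2+a\langle v,w-z\rangle-\frac{a^2}{2S}\|v\|^2+\beta\delta.$$
With $w'=w-av/S$, the two terms in $v$ add up to $\frac S2(\|z-w\|^2-\|z-w'\|^2)$. Hence
$$\beta E(y)+(1+\eta^2-\beta)E(z)+\frac S2\|z-w'\|^2+\frac{S_1}2\|z-p\|^2\le\Phi+\beta\delta.$$
The first two terms on the left add up to at least
$$b^+E(y)+(1+\eta^2-b^+)E(z^+)+\frac{S_2}2\|z-y\|^2.$$
For $\tau=0$ this is an equality. For $\tau>0$ we have $b^+=\eta^2$ and $\beta=\eta^2+\tau$, and the claim is the $\hat\mu$-convexity of $\phi$ on the segment $[z,y]$. Finally, by convexity of the squared norm, the three quadratic terms add up to at least
$$\tfrac12(S+S_1+S_2)\|z-\bar w\|^2=\tfrac12S^+\|z^+-w^+\|^2.\qquad∎$$

Define
$$\vartheta(\xi)=\sqrt\rho\,I(\hat\mu,\hat\nu)=\frac{\arctan(\sinh\xi)}{\tanh\xi},\qquad\vartheta(0)=1.$$
With $\Theta=\arctan(\sinh\xi)$ we have $\vartheta=\Theta/\sin\Theta\in[1,\pi/2]$. The next lemma is proved in Appendix A.

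**Lemma 3.3.** *Every request of a thread satisfies $\lambda\le\Lambda$ and $\beta\lambda\le\omega^2$. Moreover, $B\le(1+16\eta)\vartheta(\xi)K\le2K$.*

**Lemma 3.4.** *After $t$ rounds of the stage of length $T$, every unfinished thread has $c_i\ge t-R_T$, where $R_T=C\eta^{-2}T^{3/4}\log^3(2T)$.*

*Proof.* In any nonempty round, the threads with $\lambda_i<\eta\lambda$ contribute at most $\eta\lambda$ to $\sum\theta_i\lambda_i=\lambda$. Hence $\sum\theta_i\delta_i\ge\delta$, and (7) gives $\sum\theta_ir_i\le0$. Since $\theta_i$ is proportional to $q_i\sigma_i$,
$$\sum q_i\gamma_i\ge\sum q_i.\tag{11}$$

Fix a thread that is unfinished after $t$ rounds, with credit $c$. We may assume $c<T$, so it has been active throughout. Let $\kappa=T^{-3/4}$ and $J=|\mathcal L_T|$. Let $Z$ be the sum of $e^{-\kappa c_i}$ over the active threads. This sum starts at most at $J$ and never increases.

Call a round *quiet* if no thread ceases to be active in it. At least $t-J$ rounds are quiet. In a quiet round, let $\bar\gamma=\max_i\gamma_i$. Then $1-e^{-\kappa\gamma_i}\ge\kappa\gamma_i/(1+\kappa\bar\gamma)$, so (11) gives
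$$Z^+\le Z\Big(1-\frac\kappa{1+\kappa\bar\gamma}\Big)\le Z\exp(-\kappa+\kappa^2\bar\gamma).$$
Each thread earns less than $T$ in total during quiet rounds, so the values $\bar\gamma$ add up to at most $JT$. Consequently
$$e^{-\kappa c}\le Z\le J\exp\big(-\kappa(t-J)+\kappa^2JT\big).$$
This reads $c\ge t-J-JT^{1/4}-T^{3/4}\log J$, and (6) completes the proof. ∎

Let $R$ be the sum of $R_T$ over the stages with $T\le4K$. Then $R\le C\eta^{-2}K^{3/4}\log^3K\le C\eta^{-2}K^{4/5}$. So there is an absolute constant $C_0\ge1$ such that
$$K\ge C_0\eta^{-20}\quad\Longrightarrow\quad R+1\le\eta^2K.\tag{12}$$

**Proposition 3.5.** *Consider a label of the form (5) with*
$$\hat\mu\le\mu,\qquad\Lambda L\le\eta^2,\qquad K\ge\max\{C_0\eta^{-20},\ 2(1+|j|)^2(1+|k|)^2/\eta\},$$
$$\mathcal E:=\frac{\hat\nu d_0^2}2+(1+7\eta)\frac{B\omega^2(M^2+\varepsilon\rho)}W\le\varepsilon.$$
*Its thread finishes within the first $B+3\eta K$ rounds of the main loop, and then $E(p)\le\mathcal E+\eta\varepsilon$.*

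*Proof.* The thread, say $i$, is launched in the first stage with $T\ge\max\{\sqrt K,(1+|j|)^2(1+|k|)^2\}$. This stage is preceded by $T-1\le\eta K$ rounds.

Consider a round in which the thread receives an answer. If $\delta_i\ne0$, then $\lambda\le\lambda_i/\eta\le\Lambda/\eta$, so $\lambda L\le\eta$. Also $\zeta^2\le\varepsilon\rho$. Lemmas 3.1 and 3.3 therefore give, in every case,
$$\beta_i\delta_i\le(1+7\eta)\,\omega^2(M^2+\varepsilon\rho)/W.$$
By (7), inequality (8) remains true with $(x,\lambda,\delta)$ replaced by $(x_i,\lambda_i,\delta_i+r_i)$. Since $\gamma_i>0$, we also have $\beta_ir_i=\varepsilon(1-\gamma_i)/(\eta K)$.

Suppose the thread has made $l$ steps and has earned the total credit $P$ over all stages. Rounds without an answer earn nothing, so Lemma 3.2 yields
$$0\le\Phi\le\mathcal E+\frac{\varepsilon}{\eta K}(l-P).\tag{13}$$
In particular, $P\le B+\eta K$ at all times.

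If the thread is unfinished $t\le3K$ rounds after its launch, these rounds all lie in stages with $T\le4K$. Lemma 3.4 then gives $P\ge t-R$, and so $t\le B+\eta K+R$. By (12), $B+\eta K+R+1\le B+2\eta K\le3K$. Hence the thread finishes in some round $t_*\le B+2\eta K$ after its launch.

It makes at most one step per round, so $t_*\ge B$. At the end, $P\ge t_*-1-R\ge B-\eta^2K$. Now (13) gives $E(p)\le\Phi\le\mathcal E+\eta\varepsilon$. ∎

**Theorem 3.6.** *Assume (A1)–(A3). Run Pooled GPB with any $\lambda_0,\varepsilon_0>0$ and $\eta\in(0,1/100]$. For every $\bar\varepsilon>0$, it finds an $\bar\varepsilon$-solution within*
$$(1+100\eta)\,N_*+C\eta^{-5}\,\Xi\sqrt{L/\bar\rho}+C\eta^{-22}(\Xi+\Delta^2)$$
*oracle calls, where $C$ is an absolute constant.*

*Proof.* We exhibit a label to which Proposition 3.5 applies.

*Choice of $\rho$, $\xi$ and $\varepsilon$.* Take $s$ attaining the infimum in (2) within a factor $1+\eta$, and replace it by $\max\{s,\eta\}$. Put $\nu=s\bar\varepsilon/d_0^2$. Since $I$ decreases in $\nu$,
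$$\frac{M^2I(\mu,\nu)^2}{(1-s/2)\bar\varepsilon}\le(1+\eta)^2N_*.\tag{14}$$
Let $\rho_*=\mu+\nu$, and define $\xi_*\ge0$ by $\sinh^2\xi_*=\mu/\nu$. Then $\mu=\rho_*\tanh^2\xi_*$ and $\nu=\rho_*/\cosh^2\xi_*$. Choose grid values
$$\varepsilon\in[\bar\varepsilon,2\bar\varepsilon],\qquad\rho\in[(1+\eta)^{-3}\rho_*,\ (1+\eta)^{-2}\rho_*].$$
Choose $\xi=0$ if $\xi_*\le\eta$, and a grid value $\xi\in[\xi_*,(1+\eta)\xi_*]$ otherwise.

In both cases $\hat\mu\le\mu$, $\hat\nu\le\nu$ and $\vartheta:=\vartheta(\xi)\le(1+\eta)\vartheta(\xi_*)$. In the first case this follows from $\cosh\eta\le1+\eta$ and $\vartheta(\xi_*)\ge1$. In the second it follows because $\tanh$ and $\arctan\circ\sinh$ are increasing and concave on $[0,\infty)$ and vanish at $0$. Thus
$$\vartheta^2/\rho\le(1+\eta)^5I(\mu,\nu)^2.\tag{15}$$

*Choice of $K$.* Let $K$ be the least grid value that is at least each of
$$K_1=\frac{(1+50\eta)M^2\vartheta}{W\rho(1-s/2)\bar\varepsilon},\qquad K_2=\frac{1+\xi}{\eta^2}\sqrt{\frac L\rho},$$
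$$K_3=\max\Big\{C_0\eta^{-20},\ (1+\xi)\eta^{-4},\ \frac{2(1+|j|)^2(1+|k|)^2}\eta\Big\}.$$
The inequality $K\ge K_2$ is equivalent to $\Lambda L\le\eta^2$. Lemma 3.3 gives $(1+7\eta)B\omega^2\le(1+25\eta)\vartheta/(K\rho)$. Hence
$$\mathcal E\le\frac s2\bar\varepsilon+\frac{1+25\eta}{1+50\eta}\Big(1-\frac s2\Big)\bar\varepsilon+\frac{2\varepsilon}K\le(1-8\eta)\bar\varepsilon+\eta\bar\varepsilon.$$
So Proposition 3.5 applies, and the thread ends with $E(p)\le(1-7\eta)\bar\varepsilon+2\eta\bar\varepsilon\le\bar\varepsilon$. The oracle has been called at this point $p$.

*Count.* The number of calls made so far is at most
$$(W+1)(B+3\eta K)\le(1+21\eta)\,W\vartheta\max\{K_1,K_2,K_3\}.$$
By (14) and (15), the contribution of $K_1$ is at most
$$(1+21\eta)(1+50\eta)(1+\eta)^7N_*\le(1+100\eta)N_*.$$
The last inequality holds at $\eta=0$ and $\eta=1/100$, hence in between by convexity.

Since $s\in[\eta,1]$, we have
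$$\eta\bar\rho/2\le\rho\le\bar\rho,\qquad1+\xi\le C\eta^{-1/2}\,\Xi,\qquad(1+|j|)(1+|k|)\le C\eta^{-2}\Delta.$$
Therefore $K_2\le C\eta^{-3}\,\Xi\sqrt{L/\bar\rho}$ and $K_3\le C\eta^{-20}(\Xi+\Delta^2)$. As $W\vartheta\le4\eta^{-2}$, the theorem follows. ∎

The factor $\Xi\sqrt{L/\bar\rho}$ has the order of the usual accelerated bound $\min\{\sqrt{Ld_0^2/\bar\varepsilon},\ \Xi\sqrt{L/\mu}\}$. If the accuracy is given, as in [1], one can take $\varepsilon_0=\bar\varepsilon$. Convergence is then linear when $M=0$ and $\mu>0$.

Compared with [1], all logarithmic factors disappear from the nonsmooth term, the smooth term is accelerated, and $\mu$ is a modulus of $\phi$ rather than of $h$. Compared with [7–9], the gain is the leading constant. If $y_N$ is the output after $N$ calls, then (3) and (4) give
$$\limsup_{N\to\infty}\sqrt N\,E(y_N)\le\sqrt{2(1+100\eta)}\,Md_0,\qquad\limsup_{N\to\infty}N\,E(y_N)\le(1+100\eta)\frac{\pi^2M^2}{4\mu},$$
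the second when $\mu>0$.

## 4. A matching lower bound

We now show that $N_*$ is the correct leading term for every value of $\mu d_0^2/\bar\varepsilon$. The proof uses a resisting oracle in the manner of Nemirovski and Yudin [19]. In the hard instances $h$ itself is $\mu$-convex, so they also belong to the class studied in [1].

**Theorem 4.1.** *Let $M,d_0,\bar\varepsilon>0$ and $\mu\ge0$, and let $n$ be sufficiently large. Let $x_0=0$, and let $h$ be $\frac\mu2\|\cdot\|^2$ plus the indicator of the ball $\{\|x\|\le d_0\}$. Every deterministic method that makes fewer than $N_*-8N_*^{2/3}-1$ calls fails to output an $\bar\varepsilon$-solution for some $f$ satisfying (A1)–(A3) with $L=0$.*

*Proof.* Put $\chi=2N_*^{-1/3}$. We may assume $\chi<1/4$, since otherwise the statement is empty.

*The instance.* Let $G=\sqrt2M$. Take numbers $z_1\ge\dots\ge z_N>0$ such that $\sum z_k^2\le d_0^2$ and the sequence $1/z_k$ is concave. Set $p_k=1-z_{k+1}/z_k\in[0,1)$ for $k<N$, and $p_N=0$. For orthonormal vectors $e_1,\dots,e_N$, define
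$$g_k=G\Big(e_k+\sum_{i<k}p_ie_i\Big),\qquad f(x)=\max_{1\le k\le N}\langle g_k,x\rangle.$$
The oracle returns the $g_k$ of least maximizing index.

Concavity of $1/z_k$ gives $p_{k+1}\le p_k/(1+p_k)$, and so $p_k^2\le2(p_k-p_{k+1})$. For $j<k$ it follows that
$$\|g_k-g_j\|^2=G^2\Big(2-2p_j+\sum_{j\le i<k}p_i^2\Big)\le2G^2=4M^2.$$
Thus (A3) holds with $L=0$.

Suppose a method queries $q_1,\dots,q_{N-1}$ and outputs $q_N$. Once $q_k$ is known, choose $e_k$ orthogonal to $q_1,\dots,q_k$ and $e_1,\dots,e_{k-1}$. This is possible if $n\ge2N$. All pieces of index at least $k$ then agree at $q_k$. So the answer at $q_k$ depends only on $e_1,\dots,e_k$, and the construction is consistent.

Since $q_N\perp e_N$,
$$\phi(q_N)\ge\langle g_N,q_N\rangle+\frac\mu2\|q_N\|^2\ge-\frac{G^2}{2\mu}\sum p_k^2,$$
where the right side is read as $0$ if all $p_k$ vanish. At the feasible point $-\sum z_ke_k$, every piece of $f$ equals $-Gz_1$. Therefore
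$$E(q_N)\ge Gz_1-\frac\mu2\sum z_k^2-\frac{G^2}{2\mu}\sum p_k^2.\tag{16}$$

*The case $\mu=0$.* Take $N=\lceil N_*\rceil-1$ and $z_k=d_0/\sqrt N$. Then (16) gives $E(q_N)\ge Gd_0/\sqrt N>\bar\varepsilon$.

*The case $\mu>0$.* Let $\varepsilon'=(1+\chi)\bar\varepsilon$. On $(0,\pi/2)$, define
$$F(\theta)=\theta+\sin\theta\cos\theta,\qquad H(\theta)=\frac{2\sin^3\theta}{F(\theta)\cos\theta}.$$
The function $H$ is continuous, with limits $0$ and $\infty$ at the endpoints. Let $\Theta$ be the least solution of $H(\Theta)=\mu d_0^2/\varepsilon'$.

The number $s=2\sin\Theta\cos\Theta/F(\Theta)$ lies in $(0,1]$. It satisfies $1-s/2=\Theta/F(\Theta)$ and $\mu d_0^2/(s\bar\varepsilon)=(1+\chi)\tan^2\Theta$. Inserting it in (2) and using the concavity of $\arctan$ gives
$$N_*\le(1+\chi)^2\,\frac{M^2\,\Theta F(\Theta)}{\mu\varepsilon'}.$$
Set $\theta=(1-\chi)\Theta$, $\kappa=\mu\varepsilon'/(M^2F(\theta))$ and $N=\lfloor\theta/\kappa\rfloor$. Since $F$ is concave and $F(0)=0$,
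$$\theta/\kappa\ge(1-\chi)^4N_*\ge N_*-8N_*^{2/3}.\tag{17}$$

Choose
$$\varphi_k=\theta-k\kappa,\qquad z_k=\frac{G\kappa\sin\theta}{\mu\cos\varphi_k}\qquad(1\le k\le N).$$
The sequence $1/z_k$ is increasing and concave, and $p_k\le\kappa\tan\varphi_k$. Comparing sums with integrals over $[0,\theta]$ gives
$$\sum z_k^2\le\frac{G^2\kappa}{\mu^2}\sin^2\theta\tan\theta=\frac{\varepsilon'H(\theta)}\mu\le d_0^2,\qquad\sum p_k^2\le\kappa(\tan\theta-\theta).$$
Convexity of the secant gives $Gz_1\ge(G^2\kappa/\mu)(1-\kappa\tan\theta)\tan\theta$. Substitute these estimates in (16), and use $F(\theta)\ge\theta$ and $\cos\theta\ge\sin(\chi\pi/2)\ge\chi$:
$$E(q_N)\ge\frac{M^2\kappa}\mu\big(F(\theta)-2\kappa\tan^2\theta\big)\ge\varepsilon'\Big(1-\frac{2\kappa}{\chi^2\theta}\Big).$$
By (17), $\chi^3\theta/\kappa\ge8(3/4)^4>2(1+\chi)$. Hence $E(q_N)>\varepsilon'/(1+\chi)=\bar\varepsilon$.

In both cases $N-1$ calls do not suffice, and $N\ge N_*-8N_*^{2/3}-1$. ∎

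**Corollary 4.2.** *Let $\mathcal N$ be the least number of calls with which a deterministic method that knows $(M,L,\mu,d_0,\bar\varepsilon)$ finds an $\bar\varepsilon$-solution of every instance of (A1)–(A3), in every dimension. Along any sequence of parameters with $(1+\sqrt{L/\bar\rho})\,\Xi=o(N_*)$,*
$$\mathcal N=(1+o(1))\,N_*.$$
*If also $\Delta^2=o(N_*)$, then Pooled GPB needs at most $(1+100\eta+o(1))\,\mathcal N$ calls.*

*Proof.* Since $\Xi\ge\log2$, we have $N_*\to\infty$, and Theorem 4.1 gives the lower bound on $\mathcal N$. For the upper bound, apply Theorem 3.6 with $\lambda_0=1/\bar\rho$, $\varepsilon_0=\bar\varepsilon$ and arbitrarily small fixed $\eta$. The last claim then follows from Theorem 3.6. ∎

## 5. Conclusion

Whenever the nonsmooth term dominates, the deterministic oracle complexity of HCO is $(1+o(1))N_*$. Pooled GPB comes arbitrarily close to it without knowing $M$, $L$, $\mu$, $d_0$ or $\bar\varepsilon$.

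The result concerns oracle calls, and we make no claim of practical efficiency. The powers of $1/\eta$ in (4) are large, and each round takes $O(|\mathcal L_T|)$ vector operations besides the subroutine. Unlike [7–9], we assume strong convexity rather than a growth condition. The constant of the smooth term is not sharp, and we do not know whether a universal method can be sharp when the two terms are comparable and $\mu>0$.

## Appendix A. Technical results

**Proof of Lemma 3.3.**

*Bounds on the requests.* In the first step $\lambda=\Lambda$. Since $(1+\xi)^2\le3(1+\xi^2/2)\le3\cosh\xi$ and $K\ge\eta^{-4}$, the weight of this step is
$$b_1:=\Lambda\hat\nu=\omega\sqrt{\hat\nu}\,\frac{(1+\xi)^2}{\eta^2K\cosh\xi}\le\omega\sqrt{\hat\nu}\le\frac1K<\eta^2.$$
Thus $a\le\omega\sqrt S$ in every step, which means $\beta\lambda\le\omega^2$. In the warm-up, $\lambda\le a^2/(bS)\le\Lambda$. Once $b=\eta^2$, we have $\lambda\le\omega^2/\eta^2\le\Lambda$.

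*Warm-up steps.* Note that $\Lambda\hat\mu\le\Lambda\rho=(1+\xi)^2/(\eta K)^2\le1$. The first step leaves $S$ unchanged, and each warm-up step adds $S_1\le\hat\mu a$ to it. Hence $S\le\hat\nu+\hat\mu(b-b_1)$, which gives $\Lambda S\le b$ and $a\le b$. It follows that $S_1\ge\hat\mu a/2$. Since $\hat\mu b_1\le\hat\nu$, throughout the warm-up and at its end we have
$$S\ge\hat\nu+\frac{\hat\mu(b-b_1)}2\ge\frac{\hat\nu+\hat\mu b}2\ge\frac{\rho b}2.\tag{18}$$

A step with $a=\omega\sqrt S$ increases $\sqrt b$ by at least $a/(2\sqrt{2b})\ge1/(4K)$. Since $\sqrt b\le\eta$, there are at most $4\eta K$ such steps.

A step with $a=\sqrt{\Lambda Sb}$ satisfies
$$\int_b^{b+a}\frac{dr}{\sqrt{r(\hat\nu+\hat\mu r)}}\ge\frac a{2\sqrt{b(\hat\nu+\hat\mu b)}}\ge\frac{\sqrt\Lambda}3.$$
The same integral over $[0,1]$ equals
$$\frac{2\xi}{\sqrt\rho\tanh\xi}\le\frac{2(1+\xi)}{\sqrt\rho}=2\eta K\sqrt\Lambda,$$
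with $\xi/\tanh\xi=1$ at $\xi=0$. So there are at most $6\eta K$ such steps. At most one step has $a=\eta^2-b$.

*Steady steps.* Write $a_+=\omega\sqrt{S^+}$. The update of $S$ reads
$$(1-a)^2a_+^2=a^2+\hat\mu\omega^2a\Big(\frac{\eta^2}{a+\eta^2}+1-a\Big).\tag{19}$$
In particular $1/a_+\le1/a-1$, so at most $\eta^{-3}$ steady steps have $a>\eta^3$.

Now let $a\le\eta^3$, so that the last factor in (19) is at least $2-2\eta$. Put $\kappa=(1-2\eta)\hat\mu\omega^2\le K^{-2}$. Since $S$ never decreases, (18) gives $a\ge\eta/(2K)$, and hence $\kappa\le2\eta a$. Then
$$(a+\kappa)^2\le a^2+2(1+\eta)a\kappa\le a^2+(2-2\eta)\hat\mu\omega^2a\le(1-a)^2a_+^2.$$
So $a_+\ge(a+\kappa)/(1-a)$. The substitution $r=(a+\kappa s)/(1-as)$ yields
$$\int_a^{a_+}\frac{dr}{r^2+\kappa}\ge\int_0^1\frac{ds}{1+\kappa s^2}\ge1-\eta.$$
The intervals $(a,a_+)$ are disjoint and lie in $[\omega\sqrt{\hat\nu},\infty)$, and
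$$\int_{\omega\sqrt{\hat\nu}}^\infty\frac{dr}{r^2+\kappa}\le\frac{I(\hat\mu,\hat\nu)}{(1-2\eta)\,\omega}=\frac{\vartheta(\xi)K}{1-2\eta}.$$
Hence at most $(1+4\eta)\vartheta(\xi)K$ steady steps have $a\le\eta^3$.

Adding all the counts, together with the first and last steps, gives
$$B\le(1+4\eta)\vartheta(\xi)K+10\eta K+\eta^{-3}+3\le(1+16\eta)\vartheta(\xi)K\le2K.\qquad∎$$
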